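# On maximizers of the information divergence that share a support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local maximizer of the information divergence from an exponential family of dimension $d$ on a finite set has at most $d+1$ points in its support. How many local maximizers can have the same support? For a support of $d+1$ points they are shown to form a convex set which, when nonempty, is found by minimizing an explicit convex function. The convex sets that occur are determined. Unless the family consists of all positive probability measures, the set has at most one element for almost every reference measure. For supports of $m$ points, $2\leqslant m\leqslant d$, the local maximizers of any polynomial on the open simplex can occur. For $d\geqslant2$, every nonempty compact real algebraic subset of $\mathbb R^{d-1}$ is affinely equivalent to the set of global maximizers for some family of dimension $d$.

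*Mathematics Subject Classification.* Primary 94A17; secondary 62B10, 90C26.

*Key words and phrases.* Kullback-Leibler divergence, exponential family, local maximizer, three lines theorem, spectrahedron.

## 1. Introduction

Let $Z$ be a finite set, $\nu\in\mathbb R^Z$ a vector with positive coordinates, and $H$ a subspace of $\mathbb R^Z$ of dimension $d+1$ that contains the constant vector $\mathbb 1$. Products and functions of vectors are taken coordinatewise, $\langle\cdot,\cdot\rangle$ is the scalar product, and $\mathbb 1_A$ is the indicator of $A\subseteq Z$. The exponential family $\mathcal E=\mathcal E_{\nu,H}$ has dimension $d$ and consists of the probability measures (pm's)

$$Q_u=\nu\,e^{u-\Lambda(u)},\qquad \Lambda(u)=\ln\langle e^u,\nu\rangle,\qquad u\in H .$$

The divergence $D(P\|\mathcal E)$ of a pm $P$ from $\mathcal E$ is the infimum over $Q\in\mathcal E$ of $D(P\|Q)=\sum_z P(z)\ln[P(z)/Q(z)]$. For nonempty $Y\subseteq Z$, let $\mathcal P_Y$ be the set of pm's whose support equals $Y$. Let $\mathcal M_Y$ be the set of those $P\in\mathcal P_Y$ that are local maximizers, not necessarily strict, of $D(\cdot\|\mathcal E)$ among all pm's on $Z$.

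The maximization was proposed by Ay [2] in connection with infomax principles. Matúš and Ay [7, Lemma 2] proved that $\mathcal M_Y$ is empty unless the restriction $H\to\mathbb R^Y$ is surjective, which forces $|Y|\leqslant d+1$. They also showed that a convex exponential family is the set of positive mixtures of pm's with disjoint supports, and that for such a family $\mathcal M_Y$ is either empty or all of $\mathcal P_Y$ [7, Propositions 1 and 2]. This raises the question of which sets $\mathcal M_Y$ are possible in general, and in particular whether a local maximizer is determined by its support.

The question does not seem to have been considered. First-order conditions for maximizers are in [2, 6]. The algorithms of [9] and [1] run through sign vectors or chambers and solve a polynomial system for each. For mutual information, the global maximizers with a given support form a convex set [3]. Any single pm with at least two zero coordinates is a global maximizer for some family [9, Example 10].

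In this note the answer is shown to depend sharply on whether the bound $d+1$ is attained. If $|Y|=d+1$ then $\mathcal M_Y$ is convex, and the divergence is constant on it and equal to the minimum of a convex function; see Proposition 1 of Section 3. This holds although the divergence need not be concave on $\mathcal P_Y$ and may have further critical points there. Proposition 2 lists the convex sets that arise, and Corollary 1 gives uniqueness for almost every $\nu$ when $H\neq\mathbb R^Z$. The global maximizers with such a support, if there are any, form a convex exponential family on $Y$, by Corollary 2.

If $2\leqslant|Y|\leqslant d$ then $\mathcal M_Y$ can be the set of local maximizers of any polynomial on $\mathcal P_Y$; see Proposition 3 of Section 4. Accordingly, for rational data, local maximality of the conditioning $\nu(\cdot|Y)$ can be tested in polynomial time when $|Y|=d+1$ and is coNP-hard to test when $|Y|=d$.

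## 2. Conditioning to a fixed support

Throughout this section it is assumed that

$$H\to\mathbb R^Y\text{ is surjective, and no nonzero nonnegative vector of $H$ vanishes on $Y$.}\tag{1}$$

Let $H_0$ be the kernel of the restriction. For $P\in\mathcal P_Y$, the members of $\mathcal E$ that condition to $P$ given $Y$ are the $Q_u$ with $\nu e^u=P$ on $Y$. These $u$ form a coset of $H_0$, on which $1/Q_u(Y)=\langle e^u,\nu\rangle$. This function of $u$ has a positive definite Hessian. It tends to infinity along the coset because, by (1), every nonzero vector of $H_0$ has a positive coordinate. Hence it has a unique minimizer $u(P)$, which depends smoothly on $P$.

The pm $Q^P=Q_{u(P)}$ is the only member of $\mathcal E$ that conditions to $P$ and is orthogonal to $H_0$. Put

$$\psi(P)=-\ln Q^P(Y)=\Lambda(u(P))=D(P\|Q^P).$$

The following reduction combines the projection property of maximizers [2, 6] with the duality for differences of convex functions [12]. A similar argument appears in [9, Theorem 3].

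**Lemma 1.** *Under (1), a pm $P\in\mathcal P_Y$ belongs to $\mathcal M_Y$ if and only if it is a local maximizer of $\psi$ on $\mathcal P_Y$. In this case $D(P\|\mathcal E)=\psi(P)$.*

*Proof.* By convexity of $\Lambda$, a member $Q$ of $\mathcal E$ attains $D(R\|\mathcal E)$ if and only if $R-Q\perp H$.

Let $P$ maximize $\psi$ locally. For $f\in H$ let $P_t$ be the pm proportional to $Pe^{tf}$. The derivative of $u(P_t)$ at $t=0$ equals $f-\langle f,P\rangle\mathbb 1$ modulo $H_0$, so the derivative of $\psi(P_t)$ is $\langle f,Q^P-P\rangle$. It vanishes for all $f$, and thus $D(P\|\mathcal E)=\psi(P)$. For a pm $R$ close to $P$, with $P'=R(\cdot|Y)$,

$$D(R\|Q^{P'})=R(Y)\,[\psi(P')+\ln R(Y)]+\sum_{z\notin Y}R(z)\ln\frac{R(z)}{Q^{P'}(z)} .$$

The last sum is nonpositive, because $R(z)$ is small and $Q^{P'}(z)$ is close to $Q^P(z)>0$. Since $\psi\geqslant0$, it follows that $D(R\|\mathcal E)\leqslant\psi(P')\leqslant\psi(P)$. Hence $P\in\mathcal M_Y$.

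Conversely, let $P\in\mathcal M_Y$. For $u\in H$,

$$\Lambda(u)-\langle u,P\rangle\geqslant\ln\min\nu+\big[\max u-\langle u,P\rangle\big].$$

The bracket is positively homogeneous and, by (1), positive for nonconstant $u$. Therefore $D(P\|\mathcal E)$ is attained at some $Q\in\mathcal E$. The Hessian of $\Lambda$ is positive definite modulo constants, so $D(\cdot\|\mathcal E)$ is smooth on $\mathcal P_Y$ near $P$ by the implicit function theorem. It is majorized by $D(\cdot\|Q)$ with equality at $P$, so the derivative of $D(\cdot\|Q)$ along $\mathcal P_Y$ vanishes at $P$. This means $P=Q(\cdot|Y)$. Moreover $Q\perp H_0$ since $P-Q\perp H$. Thus $Q=Q^P$ and $D(P\|\mathcal E)=\psi(P)$.

For $P'\in\mathcal P_Y$ there is a unique vector $R$ that vanishes off $Y$ and satisfies $R-Q^{P'}\perp H$, because $Q^{P'}\perp H_0$. Its coordinates sum to one, it depends continuously on $P'$, and it equals $P$ when $P'=P$. For $P'$ near $P$ it is therefore a pm near $P$, and

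$$\psi(P)\geqslant D(R\|\mathcal E)=D(R\|Q^{P'})=D(R\|P')+\psi(P')\geqslant\psi(P').\qquad\square$$

## 3. Supports of the maximal size

Call $Y$ a *basis* if the restriction $H\to\mathbb R^Y$ is bijective. By [7, Lemma 2], a set of $d+1$ points with $\mathcal M_Y\neq\emptyset$ is a basis. A basis $Y$ is now fixed; it satisfies (1). For a real or complex vector $g$ defined at least on $Y$, let $\operatorname{ext}g$ be the element of $H+iH$ that agrees with $g$ on $Y$.

The pm's $P_u=Q_u(\cdot|Y)$ parametrize $\mathcal P_Y$ by $u\in H$ modulo constants, and $\psi(P_u)=-\ln Q_u(Y)$ is abbreviated to $\psi(u)$. Define

$$B_u(f,g)=\langle fg,\,P_u-Q_u\rangle,\qquad f,g\in H,$$

and let $K_u\subseteq H$ be the kernel of this symmetric bilinear form. Finally, let

$$\Phi(u)=\ln\max_{f\in H\setminus\{0\}}\ \frac{\sum_{z\in Z}Q_u(z)f(z)^2}{\sum_{z\in Y}Q_u(z)f(z)^2},\qquad u\in H.$$

**Proposition 1.** *Let $Y$ be a basis, $u\in H$, $P=P_u$ and $Q=Q_u$.*

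1. *$P\in\mathcal M_Y$ if and only if $B_u$ is positive semidefinite and $K_u$ is spanned by the indicators of the blocks of a partition $\varrho$ of $Z$.*
2. *If $P\in\mathcal M_Y$, then $\mathcal M_Y$ consists exactly of the mixtures $\sum_{A\in\varrho}t_A\,P(\cdot|A)$ whose weights are positive, sum to one, and satisfy*
$$\sum_{A\in\varrho}t_A\,\big\langle f^2,\,P(\cdot|A)-Q(\cdot|A)\big\rangle>0,\qquad f\in H\setminus K_u .\tag{2}$$
3. *The function $\Phi$ is convex. If $\mathcal M_Y$ is nonempty, it consists of the $P_v$ with $v$ in the relative interior of the set of minimizers of $\Phi$, and $D(\cdot\|\mathcal E)=\min\Phi$ on it.*

In particular, $\mathcal M_Y$ is closed under both mixtures and normalized weighted geometric means.

The proof starts from the identity

$$\psi(u+f)-\psi(u)=\ln\langle e^f,Q_u\rangle-\ln\langle e^f,P_u\rangle,\qquad f\in H.\tag{3}$$

It shows that $u$ is a critical point of $\psi$ if and only if $P_u-Q_u\perp H$, and that the Hessian at a critical point is $-B_u$.

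Call $u$ *tight* if $B_u$ is positive semidefinite. Every local maximizer of $\psi$ is tight. Every tight vector is critical, since $B_u(\mathbb 1,\mathbb 1)=0$ then implies $\mathbb 1\in K_u$. The choice $f=\mathbb 1$ in the definition of $\Phi$ gives $\Phi(u)\geqslant\psi(u)$, and equality holds exactly when $u$ is tight.

Two lemmas are needed. The convexity in the first one is the known convexity of the logarithm of a diagonally scaled operator norm; see [11] and [10]. What is used beyond it is the case of equality.

**Lemma 2.** *The function $\Phi$ is convex. If $u$ is tight, then the tight vectors are exactly the minimizers of $\Phi$, and all of them lie in $u+K_u$.*

*Proof.* For $w\in H+iH$ define $T_w\colon\mathbb C^Y\to\mathbb C^Z$ by

$$T_w\,g=\sqrt\nu\,e^{w/2}\operatorname{ext}\big(g\,e^{-w/2}/\sqrt\nu\big).$$

The imaginary part of $w$ contributes only unitary diagonal factors, so the Euclidean operator norm satisfies $\|T_w\|^2=e^{\Phi(\operatorname{Re}w)}$. For $u,s\in H$ the map $\zeta\mapsto T_{u+\zeta s}$ is entire, and bounded on the strip $0\leqslant\operatorname{Re}\zeta\leqslant1$. The three lines theorem, applied to its matrix coefficients with respect to unit vectors, gives convexity of $\Phi$.

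Now let $u$ be tight, $P=P_u$, $Q=Q_u$, and let $s\in H$ satisfy $\Phi(u+s)\leqslant\Phi(u)$. By convexity, $\|T_{u+\zeta s}\|^2\leqslant e^{\Phi(u)}=1/Q(Y)$ on the strip. The unit vector $\sqrt P$ is mapped to

$$T_{u+\zeta s}\sqrt P=Q(Y)^{-1/2}\sqrt Q\;h_\zeta,\qquad\text{where}\quad h_\zeta=e^{\zeta s/2}\operatorname{ext}\big(e^{-\zeta s/2}\big).$$

Hence $\langle|h_\zeta|^2,Q\rangle\leqslant1$ on the strip, and the entire function $F(\zeta)=\sum_z Q(z)h_\zeta(z)$ has modulus at most one there. Since $\operatorname{ext}\mathbb 1=\mathbb 1$ and $\operatorname{ext}s=s$,

$$F(0)=1,\qquad F'(0)=0 .$$

Suppose that $F$ is not constant. Then $F(\zeta)=1+c\,\zeta^k+O(|\zeta|^{k+1})$ with $c\ne0$ and $k\geqslant2$. As $\arg\zeta$ runs through $(-\pi/2,\pi/2)$, the argument of $\zeta^k$ runs through an interval of length at least $2\pi$. So $\operatorname{Re}(c\,\zeta^k)>0$ along some ray from $0$ into the strip, and $\operatorname{Re}F>1$ on that ray near $0$. This is a contradiction.

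Therefore $F\equiv1$, and on the strip

$$\langle|h_\zeta-\mathbb 1|^2,Q\rangle\leqslant1-2\operatorname{Re}F(\zeta)+1=0 .$$

By analyticity, $h_\zeta=\mathbb 1$ for all $\zeta$. This says that $e^{ts}\in H$ for all real $t$. Since $u$ is critical, $\langle e^{ts},P-Q\rangle=0$ for all $t$. Two differentiations give $B_u(s,s)=0$, so $s\in K_u$. The value $t=1$ gives $\psi(u+s)=\psi(u)$ by (3). Hence

$$\Phi(u+s)\leqslant\Phi(u)=\psi(u)=\psi(u+s)\leqslant\Phi(u+s),$$

with equality throughout. Thus every tight vector $u$ minimizes $\Phi$, and every minimizer is tight and lies in $u+K_u$. $\square$

**Lemma 3.** *If $u$ is a local maximizer of $\psi$, then $K_u$ is closed under multiplication.*

*Proof.* Let $s\in K_u$, $r=\operatorname{ext}(s^2)$ and $\Delta=P_u-Q_u$. By (3), $\langle e^f,\Delta\rangle\geqslant0$ for all small $f\in H$. Take $f=\varepsilon s-\varepsilon^2r/6$. The vector $\Delta$ is orthogonal to $H$, to $s^2$ and to $sr$, so

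$$\langle e^f,\Delta\rangle=\frac{\varepsilon^3}{6}\langle s^3,\Delta\rangle+\frac{\varepsilon^4}{24}\big\langle s^4-2s^2r+\tfrac13r^2,\Delta\big\rangle+O(\varepsilon^5).$$

The cubic term must vanish and the quartic term must be nonnegative. On the other hand, $s^2-r$ vanishes on $Y$, and so

$$\big\langle s^4-2s^2r+\tfrac13r^2,\Delta\big\rangle=-\big\langle(s^2-r)^2,Q_u\big\rangle-\tfrac23B_u(r,r).$$

Both terms on the right are nonpositive, hence both are zero. Thus $s^2=r\in K_u$, and products are covered by polarization. $\square$

*Proof of Proposition 1.* If $P\in\mathcal M_Y$, then $u$ is a local maximizer of $\psi$ by Lemma 1, and so it is tight. By Lemma 3, $K_u$ is a subalgebra of $\mathbb R^Z$ containing $\mathbb 1$. It is therefore spanned by the indicators of a partition.

Suppose conversely that $u$ is tight and that $K=K_u$ is spanned by $\mathbb 1_A$, $A\in\varrho$. Then $\mathbb 1_A(P-Q)\perp H$, whence

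$$P(A)=Q(A),\qquad Q(Y|A)=Q(Y),\qquad P(\cdot|A)-Q(\cdot|A)\perp H,\qquad A\in\varrho.\tag{4}$$

For $v=u+\sum_A s_A\mathbb 1_A$, let the weights $t_A$ be proportional to $P(A)e^{s_A}$ and sum to one. Then

$$P_v=\sum_{A\in\varrho}t_A\,P(\cdot|A),\qquad Q_v=\sum_{A\in\varrho}t_A\,Q(\cdot|A).$$

Thus $B_v(f,f)$ is the left-hand side of (2), and (4) implies

$$P_v-Q_v\perp H,\qquad\psi(v)=\psi(u),\qquad K\subseteq K_v,\qquad v\in u+K.\tag{5}$$

Let $L$ be a complement of $K$ in $H$. The Hessian of $\psi$ is negative definite on $L$ at $u$, and so also near $u$. The gradient vanishes on $u+K$ by (5). Hence $\psi(u+s+l)\leqslant\psi(u+s)=\psi(u)$ for small $s\in K$ and $l\in L$. By Lemma 1, $P\in\mathcal M_Y$. This proves the first assertion.

Keep $P\in\mathcal M_Y$. For $v\in u+K$, condition (2) says that $v$ is tight and $K_v=K$. It therefore implies $P_v\in\mathcal M_Y$, by the first assertion. Conversely, let $v\in H$ have $P_v\in\mathcal M_Y$. Then $v$ is tight, so $v\in u+K$ by Lemma 2, and $K\subseteq K_v$ by (5). The roles of $u$ and $v$ can be exchanged, which gives $K_v=K$. This proves the second assertion.

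By Lemma 2, the set $S$ of minimizers of $\Phi$ consists of those $v\in u+K$ for which the left-hand side of (2) is nonnegative on $H$. The vectors that satisfy (2) form a nonempty open subset of $u+K$, so they lie in the relative interior of $S$.

Conversely, let $v$ be in that relative interior. The map from $v$ to its weights is a homeomorphism of $u+K$, modulo constants, onto the open simplex. So the weights of $v$ are a proper convex combination of those of $u$ and those of another element of $S$. Since (2) is linear in the weights, $v$ satisfies it. Finally, $D(P_v\|\mathcal E)=\psi(v)=\Phi(v)=\min\Phi$. $\square$

**Example 1.** Let $Z=\{-2,\dots,2\}$, $Y=\{-1,1\}$, and let $H$ consist of the affine functions of $z$. Let $\nu(0)=c$ and $\nu(z)=1$ otherwise. For $u(z)=\theta z$ and $w=2\cosh\theta$,

$$e^{\psi(u)}=1+w+(c-2)/w .$$

If $c>6$, then $\psi$ is unbounded and has three critical values of the parameter $\theta$, of which only $\theta=0$ gives a local maximizer. If $c=6$, then $u=0$ is tight but $\mathcal M_Y$ is empty. The condition on $K_u$ in Proposition 1 therefore cannot be omitted.

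Condition (2) is a strict linear matrix inequality in the weights, so $\mathcal M_Y$ is a relatively open spectrahedron. Those that occur are as follows.

**Proposition 2.** *Let $|Y|=d+1$. A nonempty set of pm's on $Y$ equals $\mathcal M_Y$ for an exponential family of dimension $d$ on some $Z\supseteq Y$ if and only if it consists of all mixtures $\sum_{j=1}^k t_jR_j$ with positive weights such that*

$$\sum_{j=1}^k t_j\,\big[\langle g^2,R_j\rangle-C_j(g)\big]>0,\qquad g\in L\setminus\{0\}.\tag{6}$$

*Here $R_1,\dots,R_k$ are pm's whose supports $Y_1,\dots,Y_k$ partition $Y$, the space $L\subseteq\mathbb R^Y$ is their orthogonal complement, and $C_1,\dots,C_k$ are positive semidefinite quadratic forms on $L$.*

*Proof.* In the notation of Proposition 1, take the pm's $P(\cdot|A)$, $A\in\varrho$, for the $R_j$. Then $\operatorname{ext}L$ is a complement of $K_u$. If $Y=Z$, then $L=\{0\}$ and both (2) and (6) are void. Otherwise (4) gives

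$$P(\cdot|A)-Q(\cdot|A)=(1-Q(Y))\,\big[P(\cdot|A)-Q(\cdot|A\setminus Y)\big],$$

and (2) becomes (6) with the forms $\langle(\operatorname{ext}g)^2,Q(\cdot|A\setminus Y)\rangle$.

For the converse, write $C_j=\frac1r\sum_{i=1}^r\ell_{ji}^2$ with $r\geqslant1$ and linear forms $\ell_{ji}$ on $L$. For $g\in\mathbb R^Y$ let $g^\circ=g-\sum_j\langle g,R_j\rangle\mathbb 1_{Y_j}$, which belongs to $L$. Enlarge $Y_j$ to a set $A_j$ by $2r$ new points $(j,i,\pm)$, and let $Z$ be the union of the $A_j$. Let $H$ consist of the extensions $f$ of vectors $g\in\mathbb R^Y$ given by

$$f(j,i,\pm)=\langle g,R_j\rangle\pm\ell_{ji}(g^\circ).$$

Let $\nu$ equal $R_j$ on $Y_j$ and $1/(2r)$ at the new points. Then $Y$ is a basis and $\mathbb 1_{A_j}\in H$. For $u=\sum_j(\ln t_j)\mathbb 1_{A_j}$ one has $P_u=\sum_jt_jR_j$ and

$$B_u(f,f)=\tfrac12\sum_{j=1}^k t_j\,\big[\langle(g^\circ)^2,R_j\rangle-C_j(g^\circ)\big].$$

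Choose weights that satisfy (6). Then $B_u$ is positive semidefinite, and its kernel is spanned by the $\mathbb 1_{A_j}$. The first two assertions of Proposition 1 identify $\mathcal M_Y$ with the given set. $\square$

**Example 2.** On $Z=\{1,\dots,9\}$ let $\nu=(1,1,1,1,2,2,2,1,1)$, and let $H$ consist of the vectors

$$(a_1+\xi,\ a_1-\xi,\ a_2+\eta,\ a_2-\eta,\ a_3,\ a_1,\ a_2,\ a_3+\xi+\eta,\ a_3-\xi-\eta).$$

For $Y=\{1,\dots,5\}$, condition (6) asks that $t_1\xi^2+t_2\eta^2-t_3(\xi+\eta)^2$ be positive definite. Hence $\mathcal M_Y$ consists of the positive pm's $(\frac{t_1}2,\frac{t_1}2,\frac{t_2}2,\frac{t_2}2,t_3)$ on $Y$ with $1/t_3>1/t_1+1/t_2$. This set has a curved boundary.

Nonuniqueness is nevertheless exceptional.

**Corollary 1.** *No two local maximizers of $D(\cdot\|\mathcal E_{\nu,H})$ share a support of $d+1$ points in either of the following cases:*

1. *$H$ contains no indicator other than $0$ and $\mathbb 1$, and $\nu$ is arbitrary.*
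2. *$H\neq\mathbb R^Z$, and $\nu$ lies outside a set of Lebesgue measure zero that depends on $H$.*

*Proof.* If $\mathcal M_Y$ has two elements, then $\varrho$ in Proposition 1 has a block $A\ne Z$. This settles the first case.

In the second case, (4) shows that the functions

$$\omega_A(v)=Q_v(A\setminus Y)/Q_v(A\cap Y)$$

and $\omega_{Z\setminus A}$ on $H$ have the common critical value $1/Q(Y)-1>0$. A real analytic function has at most countably many critical values [13]. Multiplying $\nu$ by $\lambda>0$ on $A\setminus Y$ multiplies $\omega_A$ by $\lambda$ and leaves $\omega_{Z\setminus A}$ unchanged. Hence a common positive critical value exists for at most countably many $\lambda$. For each pair $Y,A$ the exceptional $\nu$ form a $\sigma$-compact set, which is null by Fubini's theorem in the coordinates $\ln\nu$. There are finitely many pairs. $\square$

In both cases at most $\binom{|Z|}{d+1}$ local maximizers have a support of the maximal size. For fixed $d$ this order of growth is attained. Let $Z$ consist of $d+1$ blocks of size $r$ and one further point, let $\nu=\mathbb 1$, and let the vectors of $H$ be constant on blocks and take the average of the block values at that point. For each of the $r^{d+1}$ transversals $Y$ of the blocks, $e^{\psi(P)}-r$ is the geometric mean of $P$ on $Y$. So the uniform pm on $Y$ is a local maximizer.

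For global maximizers, the convex exponential families of [7] reappear. The sets $A$ with $\mathbb 1_AH\subseteq H$ form an algebra of sets; let $\varrho_H$ be the partition of $Z$ into its atoms.

**Corollary 2.** *If a global maximizer $P$ of $D(\cdot\|\mathcal E)$ has a support $Y$ of $d+1$ points, then $\mathcal M_Y$ consists of all positive mixtures of $P(\cdot|A)$, $A\in\varrho_H$, and all of them are global maximizers. In particular, the dimension of $\mathcal M_Y$ is the same for all such $Y$.*

*Proof.* Let $P=P_u$, and let $\varrho$ be as in Proposition 1. By (5), every positive mixture of the $P(\cdot|A)$, $A\in\varrho$, has divergence $\psi(u)$. It is thus a global maximizer and satisfies (2). Letting $t_A$ tend to one gives

$$\langle f^2,Q(\cdot|A)\rangle\leqslant\langle f^2,P(\cdot|A)\rangle,\qquad f\in H,\ A\in\varrho.$$

So a vector of $H$ that vanishes on $A\cap Y$ vanishes on $A$. Apply this to $f-\operatorname{ext}(\mathbb 1_Af)$ on $A$, and to $\operatorname{ext}(\mathbb 1_Af)$ on the other blocks. It gives $\mathbb 1_Af=\operatorname{ext}(\mathbb 1_Af)\in H$.

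Conversely, $\mathbb 1_AH\subseteq H$ implies $\mathbb 1_A\in K_u$ for any $A\subseteq Z$, because $P-Q\perp H$. Therefore $\varrho=\varrho_H$. $\square$

**Remark.** Let $X\supseteq Y$ be the zero set of a nonnegative $v\in H$, and let $\mathcal E_X$ consist of the conditionings of members of $\mathcal E$ to $X$. For pm's on $X$ the divergences from $\mathcal E$ and $\mathcal E_X$ coincide, since $Q_{u-tv}\to Q_u(\cdot|X)$ as $t\to\infty$. Suppose that $Y$ is a basis for $\mathcal E_X$. Then the divergence is constant on $\mathcal M_Y$ by Proposition 1. By Corollary 2, the global maximizers with the support $Y$, if any, form a convex exponential family on $Y$. When $\mathcal E$ is convex, the support of every local maximizer is of this kind, with $X$ the union of the blocks that meet it.

## 4. Smaller supports

One direction in $H_0$ is enough to destroy the structure found above.

**Proposition 3.** *Let $2\leqslant m\leqslant d$, $Y=\{1,\dots,m\}$, and let $p$ be a real polynomial in $m$ variables. There is an exponential family $\mathcal E$ of dimension $d$ on a set $Z\supseteq Y$ such that $\mathcal M_Y$ is the set of local maximizers of $p$ on $\mathcal P_Y$.*

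*If the set $V$ of maximizers of $p$ over all pm's on $Y$ is contained in $\mathcal P_Y$, then $\mathcal E$ can be chosen so that, in addition, $V$ is the set of all global maximizers of $D(\cdot\|\mathcal E)$.*

*Proof.* Let first $d=m$, and write pm's on $Y$ as $x=(x_1,\dots,x_m)$. Fix $k\geqslant\max\{2,\deg p\}$. Homogenize $p$ to degree $k$ by powers of $\sum_i x_i$, and add a large multiple of $(\sum_i x_i)^k$. This gives a form

$$G(x)=\sum_{\alpha\in W}c_\alpha x^\alpha,\qquad W=\{\alpha\in\mathbb Z_{\geqslant0}^m:\ \textstyle\sum_i\alpha_i=k\},$$

with all $c_\alpha>0$, which differs from $p$ by a constant on pm's. Put $\gamma=G^{1/k}$.

Let $Z$ be the disjoint union of $Y$, $W$ and a point $o$. For a parameter $N>0$ let

$$\nu(i)=1,\qquad\nu(o)=(k-1)N,\qquad\nu(\alpha)=Nc_\alpha .$$

Let $H$ consist of the vectors

$$u(i)=\theta_i,\qquad u(o)=\eta,\qquad u(\alpha)=\sum_i\alpha_i\theta_i-(k-1)\eta,\qquad\theta\in\mathbb R^m,\ \eta\in\mathbb R .$$

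This space contains $\mathbb 1$ and has dimension $m+1$. It satisfies (1), because $H_0$ is spanned by a vector with coordinates of both signs.

The members of $\mathcal E$ that condition to $x\in\mathcal P_Y$ are proportional to the vectors

$$\mu(i)=x_i,\qquad\mu(o)=(k-1)Nw,\qquad\mu(\alpha)=Nc_\alpha x^\alpha w^{1-k},\qquad w>0.$$

The total mass $1+N[(k-1)w+G(x)w^{1-k}]$ is smallest at $w=\gamma(x)$. Denote the corresponding vector by $\mu_x$. Then $Q^x=e^{-\psi(x)}\mu_x$ and

$$\psi(x)=\ln\big(1+kN\gamma(x)\big).$$

This is a strictly increasing function of $p(x)$, so the first assertion follows from Lemma 1, for every $N$.

Now let $V\subseteq\mathcal P_Y$, and let $\gamma^*$ be the value of $\gamma$ on $V$. By Lemma 1 the elements of $V$ have divergence $D^*=\ln(1+kN\gamma^*)$. By compactness there is $\varepsilon\in(0,\frac12)$ such that $\gamma(x)\leqslant(1-2\varepsilon)\gamma^*$ whenever some $x_i\leqslant2\varepsilon$. Choose $N$ so large that $kN\gamma^*>1$, and that $\mu_x\geqslant2$ off $Y$ whenever all $x_i\geqslant\varepsilon/m$.

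Let $R$ be any pm on $Z$. Put $x'=R(\cdot|Y)$, or let $x'$ be any pm on $Y$ if $R(Y)=0$. For every $x$ with all $x_i\geqslant\varepsilon/m$,

$$D(R\|\mathcal E)\leqslant D(R\|Q^x)\leqslant\psi(x)+R(Y)\,D(x'\|x)-(1-R(Y))\ln2 .\tag{7}$$

If all $x'_i\geqslant\varepsilon$, take $x=x'$. Then (7) gives $D(R\|\mathcal E)\leqslant D^*$, with equality only if $R(Y)=1$ and $x'\in V$.

Otherwise take $x_i=(1-\varepsilon)x_i'+\varepsilon/m$. Then some $x_i\leqslant2\varepsilon$, and $D(x'\|x)\leqslant-\ln(1-\varepsilon)$. Hence (7) gives

$$D(R\|\mathcal E)\leqslant\ln\frac{1+(1-2\varepsilon)kN\gamma^*}{1-\varepsilon}<D^*,$$

where the last inequality is equivalent to $kN\gamma^*>1$. So $V$ is the set of global maximizers.

For $d>m$, add $d-m$ points to $Z$ at which the vectors of $H$ take arbitrary values. The new family $\mathcal E^+$ has dimension $d$, and

$$D(R\|\mathcal E^+)=R(Z)\,D(R(\cdot|Z)\|\mathcal E),$$

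read as zero if $R(Z)=0$. The local maximizers supported in $Z$ are unchanged. So are the global maximizers, since $D^*>0$. $\square$

**Corollary 3.** *For $d\geqslant2$, every nonempty compact real algebraic subset of $\mathbb R^{d-1}$ is affinely equivalent to the set of all global maximizers of the divergence from an exponential family of dimension $d$. All these maximizers have the same support of $d$ points.*

*Proof.* Identify $\mathbb R^{d-1}$ affinely with the hyperplane $\sum_i x_i=1$ of $\mathbb R^d$ so that the set falls into $\mathcal P_Y$. Apply Proposition 3 with $m=d$ and with $-p$ equal to the sum of squares of defining polynomials. $\square$

**Example 3.** In dimension two, any finite number of isolated global maximizers can share a support of two points. In dimension one this is impossible for two or more of them, by Proposition 1. For $m=d=3$ and $p=-(x_1^2+x_2^2+x_3^2-\frac25)^2$, the construction gives a family on $19$ points whose global maximizers form a round circle.

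**Corollary 4.** *Given a rational $\nu$, rational vectors spanning $H$, and a set $Y$, consider the problem of deciding whether $\nu(\cdot|Y)$ is a local maximizer of $D(\cdot\|\mathcal E_{\nu,H})$. With $d$ part of the input, the problem is solvable in polynomial time for $|Y|=d+1$ and is coNP-hard for $|Y|=d$.*

*Proof.* For $|Y|=d+1$, by Proposition 1 it suffices to check that $Y$ is a basis, that $B_0$ is positive semidefinite, and that $K_0$ contains the pairwise products of a set of vectors spanning it. These are tasks of rational linear algebra.

Deciding whether a rational symmetric matrix $(a_{ij})$ of order $m-1$ is copositive, that is, whether $\sum a_{ij}y_i^2y_j^2\geqslant0$ for all real $y$, is coNP-hard [8]. By homogeneity, the matrix is copositive if and only if the uniform pm is a local maximizer on $\mathcal P_Y$ of

$$p(x)=-\sum_{i,j<m}a_{ij}\big(x_i-\tfrac1m\big)^2\big(x_j-\tfrac1m\big)^2 .$$

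The construction of Proposition 3 with $d=m$, $k=4$ and $N=1$ has $O(m^4)$ points and rational data computable in polynomial time. In it, $\nu(\cdot|Y)$ is uniform. $\square$

For connectivity of the sign sets of exponential sums under assumptions on the position of their exponents, a topic related to Proposition 1, see [5]. General background on the divergence from an exponential family is in [4].
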